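\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Convergence Rates of Continuous-Time\\ Distributed Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the convergence rate of the continuous-time distributed stochastic gradient algorithm of Sun, Lu and Yu. Agents on a time-varying balanced digraph minimize a sum of convex functions, and their gradients are corrupted by Brownian noise of time-varying, possibly degenerate, intensity. For step sizes of order $t^{-a}$, the best rate known for this algorithm was $\mathcal{O}(t^{-1/4}\sqrt{\ln t})$. We prove that the error at the current state of every agent is $\mathcal{O}(t^{-a})$ for $a<1/2$, $o(t^{-(1-a)})$ for $1/2<a<1$, and $o(1/\ln t)$ for $a=1$. For $a=1/2$ and a bounded solution set, it is $\mathcal{O}(t^{-1/2})$. This is the optimal order, reached in every fixed dimension with no logarithmic factor, no averaging and no knowledge of the horizon. For an unbounded solution set, the rate at $a=1/2$ is $o(t^{-1/2}\ln t)$. The bounds hold for all moments and do not require Lipschitz gradients. Finally, examples show that none of these rates can be improved.
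\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization asks a network of agents to minimize a sum of functions, each of which is known to one agent only \cite{NO}. When gradients are noisy and the functions are merely convex, no method has worst-case error of smaller order than $t^{-1/2}$ after time $t$ \cite{NY}. Time averages of the states attain this order. An agent, however, acts on its current state, and the error of that state is harder to control.

In discrete time this is the last-iterate problem. For one agent and the standard step size, the error is $\mathcal{O}(t^{-1/2}\ln t)$ \cite{SZ}, and the logarithm is needed in high dimension \cite{HLPR}. Step sizes tuned to a known horizon remove it \cite{JNN,ZG,LZ}, whereas no horizon-free schedule attains $t^{-1/2}$ uniformly in the dimension \cite{KS}. For networks, Wu et al.\ \cite{WYDW} prove $\mathcal{O}(t^{-1/2}\ln t)$ for the standard step size and $\mathcal{O}(t^{-1/2})$ for horizon-dependent ones. For one agent with a constant step size in fixed dimension, the logarithm disappears if there is no noise \cite{B1}, and on the real line under additive i.i.d.\ noise or bounded noise \cite{B2,B3}. In contrast, history-dependent bounded noise forces a loss for every constant step size already in the plane \cite{B3}. A logarithmic lower bound on the line for the step size $t^{-1/2}$ is given in \cite{B4}.

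In continuous time, Fontaine et al.\ \cite{FDD} treat one agent with a smooth convex objective and step size of order $t^{-a}$, and obtain $t^{-\min(a,1-a)}$ up to logarithmic factors. Sun, Lu and Yu \cite{SLY} introduced the distributed algorithm studied here. For bounded Lipschitz gradients and $1/2<a\le1$, their main theorem bounds the expected error by
\begin{equation}\label{old}
\mathcal{O}(t^{-(a-1/2)}),\qquad \mathcal{O}(t^{-1/4}\sqrt{\ln t}),\qquad \mathcal{O}(t^{-(1-a)}),\qquad \mathcal{O}(1/\ln t)
\end{equation}
for $a<3/4$, $a=3/4$, $3/4<a<1$ and $a=1$, respectively.

Two gaps separate (\ref{old}) from the optimal order. The first is the exponent, which the works above suggest should be $1/2$. The second is the logarithm left by the known stochastic arguments. In view of \cite{KS,B3}, it is not evident that this logarithm can be removed, especially since the noise in \cite{SLY} may act in few directions and change them arbitrarily over time.

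In this paper we close both gaps without modifying the algorithm, and find the sharp rate for every $a\in(0,1]$. We use two ideas from earlier work on last iterates. One is the moving comparison point of \cite{ZG,LZ}, which we put in continuous time. The other comes from the noiseless analysis of Beretta et al.\ \cite{B1}: a large final error produces many past states that form pairwise obtuse angles at the final state. Noise destroys these angles. Our main step restores them approximately, using convex combinations of past states in which the noise nearly cancels. A packing argument then shows that the scales where this construction starts can be chosen as stopping times. The price of removing the logarithm is a constant of size $m^{\mathcal{O}(m)}$ in dimension $m$. We show that at least linear growth in $m$ is necessary.

Section II collects the tools, and Section III describes the problem. Section IV contains the main theorem and its proof. Section V gives the examples that establish sharpness, and Section VI concludes. The lemmas are proved in Section VII.

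\section{Preliminaries}

\subsection{Mathematical preliminaries}

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm, or the size of a finite set, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The quadratic variation of $Q$ is $[Q]$. For a convex function $F:\R^m\to\R$ and $b>0$, the Moreau envelope is
\[
F_b(x)=\min_z\Big\{F(z)+\frac{|x-z|^2}{2b}\Big\}.
\]
The minimizer is denoted by $\prox_b(x)$, and $F_0=F$. The vector $(x-\prox_b(x))/b$ is a subgradient of $F$ at $\prox_b(x)$, and
\begin{equation}\label{env}
F_{b+b'}(x)\le F_b(x')+\frac{|x-x'|^2}{2b'},\qquad b\ge0,\ b'>0 .
\end{equation}
If $F$ is $G$-Lipschitz, then $0\le F-F_b\le bG^2/2$ and $|x-\prox_b(x)|\le bG$.

If $Y$ is a continuous seminorm of a centered Gaussian element of a separable Banach space, then $\|Y\|_p\le C\sqrt p\,\|Y\|_2$ for $p\ge1$, with $C$ absolute \cite[Cor.~3.2]{LT}. We also need two classical lemmas.

\begin{lemma}[Exponential martingale inequality \cite{RY}]\label{Lexp}
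If $Q$ is a continuous local martingale started from $0$ at time $s$, then for $x\ge0$,
\[
\PP\Big(\sup_{r\ge s}\big(Q_r-\tfrac12[Q]_r\big)>x\ \Big|\ \FF_s\Big)\le\exp(-x).
\]
\end{lemma}

\begin{lemma}[Wendel's bound \cite{W}]\label{Lwen}
If $\zeta_1,\dots,\zeta_N$, $N\ge2$, are independent symmetric random vectors in $\R^d$, then $\PP(0\notin\conv\{\zeta_1,\dots,\zeta_N\})\le N^d2^{-N}$.
\end{lemma}

General position is not needed in Lemma \ref{Lwen}. Indeed, condition on the vectors up to their signs. If one vector vanishes, the hull contains $0$. Otherwise the sign patterns for which the hull misses $0$ correspond to the cells cut out by $N$ linear hyperplanes, and there are at most $2\sum_{l<d}\binom{N-1}{l}\le N^d$ cells.

\subsection{Graph theory}

Let $\mathcal{G}(t)$ be a digraph on $\mathcal{V}=\{1,\dots,n\}$ with deterministic, locally integrable weights $a_{ij}(t)\ge0$, where $a_{ii}=0$. Its Laplacian $L(t)$ has diagonal entries $\sum_ja_{ij}(t)$ and off-diagonal entries $-a_{ij}(t)$. The graph is balanced if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$, and then $L(t)+L(t)^T\succeq0$. For $\delta,T_c>0$, it is $(\delta,T_c)$-strongly connected if the pairs $(j,i)$ with $\int_t^{t+T_c}a_{ij}\ge\delta$ for all $t\ge0$ form a strongly connected digraph.

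\begin{assumption}\label{A1}
$\mathcal{G}(t)$ is balanced, and it is $(\delta,T_c)$-strongly connected for some $\delta,T_c>0$.
\end{assumption}

The transition matrix $\Phi(t,r)$ of $\dot\chi=-L(t)\chi$ is then doubly stochastic, and it mixes geometrically.

\begin{lemma}[{\cite[Lemma 2]{SLY}}]\label{Lmix}
Assumption \ref{A1} provides $\mathcal{C}>0$ and $\lambda\in(0,1)$ such that $|[\Phi(t,r)]_{ij}-1/n|\le\mathcal{C}\lambda^{t-r}$ for all $i,j$ and $t\ge r\ge0$.
\end{lemma}

\section{Problem formulation}

The agents seek to minimize $f=\sum_{i=1}^nf_i$ over $\R^m$. The solution set $\mathcal{X}^*$ is assumed nonempty. We fix $x^*\in\mathcal{X}^*$ and put $f^*=f(x^*)$. From deterministic initial states, the agents run the algorithm of \cite{SLY}:
\begin{equation}\label{alg}
dx_i(t)=\sum_{j=1}^na_{ij}(t)\big(x_j(t)-x_i(t)\big)dt-\eta_t\big(\nabla f_i(x_i(t))dt+g_i(t)dB_i(t)\big),\qquad \eta_t=\frac{\beta}{(t+1)^a}.
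\end{equation}
Here $B=(B_1,\dots,B_n)^T$ is a standard Brownian motion, $\beta>0$ and $0<a\le1$.

\begin{assumption}\label{A2}
Each $f_i$ is convex and differentiable, with $|\nabla f_i|\le M$.
\end{assumption}

\begin{assumption}\label{A3}
Each $g_i:[0,\infty)\to\R^m$ is a deterministic measurable function, with $|g_i|\le K$ for some $K>0$.
\end{assumption}

The drift in (\ref{alg}) is continuous and monotone in the state, so there is a unique strong solution \cite[Thm.~3.1.1]{PR}.

\begin{remark}
In \cite{SLY} the $f_i$ are also twice continuously differentiable with Lipschitz gradients. We need neither property. The intensity there is written as a function of time, and we state explicitly that it is not random, because Lemma \ref{Lhull} depends on this.
\end{remark}

Let $\bar x=\frac1n\sum_ix_i$, let $y$ be the vector obtained by stacking the $x_i-\bar x$, and put $\Delta=(f-f^*)/n$ and $\bar v=\frac1n\sum_i\nabla f_i(x_i)$. Since the graph is balanced,
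\begin{equation}\label{mean}
d\bar x=-\eta_t\bar v\,dt-\frac{\eta_t}{n}\sum_{i=1}^ng_i\,dB_i .
\end{equation}
Averaging the gradient inequalities of the $f_i$ at the $x_i$, and using Assumption \ref{A2}, gives
\begin{equation}\label{inexact}
\Delta(z)\ge\Delta(\bar x)+\langle\bar v,z-\bar x\rangle-2M|y|\qquad\text{for all }z\in\R^m .
\end{equation}

\section{Main results}

The following theorem gives the rate for every exponent $a$.

\begin{theorem}\label{T}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $\beta>0$, $i\in\mathcal{V}$ and $p\in[1,\infty)$, algorithm (\ref{alg}) satisfies
\begin{equation}\label{new}
\|f(x_i(t))-f^*\|_p=
\begin{cases}
\mathcal{O}(t^{-a}), & 0<a<\frac12,\\
\mathcal{O}(t^{-1/2}), & a=\frac12,\ \mathcal{X}^*\text{ bounded},\\
o(t^{-1/2}\ln t), & a=\frac12,\ \mathcal{X}^*\text{ unbounded},\\
o(t^{-(1-a)}), & \frac12<a<1,\\
o(1/\ln t), & a=1.
\end{cases}
\end{equation}
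In the first two cases there is also a constant $C$ such that, for each $t\ge4$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{hp}
f(x_i(t))-f^*\le C\big(1+\ln(1/\alpha)\big)^{m+4}\,t^{-a}.
\end{equation}
\end{theorem}

For $p=1$, the left side of (\ref{new}) is the expected error. Theorem \ref{T} thus improves each of the four bounds in (\ref{old}), and shows that the best exponent is $a=1/2$ rather than $3/4$. Section V shows that every line of (\ref{new}) is sharp.

The proof rests on six lemmas. The first concerns the network. Put $\Theta_t=1+\int_0^t\eta_r^2dr$.

\begin{lemma}\label{Lnet}
Under Assumptions \ref{A1}--\ref{A3}, there is $C$, independent of $t$ and $p\ge1$, such that
\begin{align}
\|y(t)\|_p&\le C\sqrt p\,\eta_t, && t\ge0,\label{n1}\\
\Big\|\sup_{0<h\le t/2}\frac1h\int_{t-h}^t|y(r)|dr\Big\|_p&\le C\sqrt p\,\eta_t, && t\ge2,\label{n2}\\
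\big\||\bar x(t)-x^*|^2\big\|_p&\le Cp\,\Theta_t, && t\ge0.\label{n3}
\end{align}
\end{lemma}
\begin{IEEEproof}Given in Appendix A.\end{IEEEproof}

The other five concern a rescaled form of (\ref{mean})--(\ref{inexact}). In them, $i,j,k$ index time scales rather than agents.

\begin{definition}\label{D}
Let $F:\R^m\to\R$ be convex and Lipschitz with $\min F=0$. A \emph{normalized process} for $F$ is an adapted process
\[
X_s=X_0-\int_0^sv_r\,dr+W_s,\qquad 0\le s\le1,
\]
with the following properties. The process $W$ is continuous, adapted and centered Gaussian, with $W_0=0$. Its increments after time $s$ are independent of $\FF_s$, and $\E|W_{s'}-W_s|^2\le|s'-s|$. The processes $v$ and $e\ge0$ are continuous and adapted, and
\begin{equation}\label{sub}
F(z)\ge F(X_s)+\langle v_s,z-X_s\rangle-e_s\qquad\text{for all }z\text{ and }s.
\end{equation}
We denote by $\Omega_0$ the event that $\dist(X_0,F^{-1}(0))\le1$ and $\int_s^1e_r\,dr\le1-s$ for all $s\in[0,1]$.
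\end{definition}

\begin{lemma}\label{Lcomp}
For $0\le s<s'\le1$ and $b>0$, there is a continuous local martingale $Q$ with $Q_s=0$ such that
\[
F_b(X_{s'})\le F_{b+s'-s}(X_s)+\int_s^{s'}\frac{e_r+1/2}{b+s'-r}\,dr+Q_{s'}-\tfrac12[Q]_{s'} .
\]
\end{lemma}
\begin{IEEEproof}Given in Appendix B.\end{IEEEproof}

The integral loses a constant on each dyadic scale of the remaining time, which is the source of the logarithm. To examine the scales separately, put, for $j=0,1,\dots$,
\begin{gather*}
h_j=2^{-j},\qquad s_j=1-h_j,\qquad I_j=[s_j,s_{j+1}],\qquad z_j=\prox_{h_j/3}(X_{s_j}),\\
q_j=\frac{|X_{s_j}-z_j|^2}{h_j},\qquad u_j=F_{h_j/3}(X_{s_j})=F(z_j)+\tfrac32q_j,\\
P_j=\frac2{h_j}\int_{I_j}X_s\,ds,\qquad \xi_j=\frac2{h_j}\int_{I_j}(W_1-W_s)\,ds .
\end{gather*}
Thus $u_j$ is a smoothed objective value, and $F$ has a subgradient of norm $3\sqrt{q_j/h_j}$ at $z_j$. Since $F$ is Lipschitz, $q_j\to0$ and $u_j\to F(X_1)$ as $j\to\infty$.

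\begin{lemma}\label{Lscale}
There are absolute constants $c_0,\theta\in(0,1)$ and $C_1\ge1$, and random variables $R_j\ge8$ with $\E[\exp(c_0R_j)\,|\,\FF_{s_j}]\le2$, such that the following hold on $\Omega_0$, with $\rho_j=q_j+R_j$, for all $j$ and all $s\in[s_j,1]$:
\begin{align}
&u_k\le u_j-\tfrac34\sum_{l=j}^{k-1}q_l+8(k-j-1)+R_j,\qquad k>j,\label{sA}\\
&|X_s-X_{s_j}|^2\le C_1h_j\rho_j,\label{sB}\\
&F(X_s)\ge u_j-C_1\rho_j,\qquad F(P_j)\le u_j+C_1\rho_j,\label{sC}\\
&\int_s^1\langle v_r,X_r-X_1\rangle dr\le C_1h_j\rho_j,\label{sD}\\
&\rho_k\le C_1\theta^{k-j}q_j+C_1\sum_{l=j}^k\theta^{k-l}R_l,\qquad k\ge j.\label{sE}
\end{align}
\end{lemma}
\begin{IEEEproof}Given in Appendix C.\end{IEEEproof}

Some of the infinitely many $R_j$ are large. The next lemma shows that, even so, the process rarely jumps far beyond a given level.

\begin{lemma}\label{Lstop}
For each $\kappa\in(0,1]$ there is $C(\kappa)$, depending only on $\kappa$, such that for $\ell\ge C(\kappa)m$ the stopping index
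\begin{equation}\label{tau}
\tau=\inf\{j:\ u_j\ge\ell,\ q_j\le\kappa\ell\}
\end{equation}
satisfies $\PP(\Omega_0,\ \tau<\infty,\ u_\tau>4\ell)\le\exp(-c_0\ell)$.
\end{lemma}
\begin{IEEEproof}Given in Appendix D.\end{IEEEproof}

However the noise covariance varies in time, a bounded number of scales suffices to cancel the noise up to the size of every later scale.

\begin{lemma}\label{Lhull}
For integers $i\ge0$ and $N\ge2$ there is a deterministic set $J$ of integers, with $\min J=i$ and $|J|\le N^m$, such that with probability at least $1-3m^2N^m2^{-N}$,
\begin{equation}\label{hull}
\dist\big(0,\conv\{\xi_j:j\in J,\ j\le k\}\big)\le2^{3mN}\sqrt{h_k}\qquad\text{for all }k\ge i .
\end{equation}
\end{lemma}
\begin{IEEEproof}Given in Appendix E.\end{IEEEproof}

Together, these lemmas produce a nearly obtuse direction at each level that the process exceeds.

\begin{lemma}\label{Langle}
There is an absolute constant $C_2$ with the following property. Let $N\ge2$ be an integer and $\ell\ge C_2mN^{m+2}$. Outside an event of probability at most $5m^2N^m2^{-N}$, if $\Omega_0$ occurs and $F(X_1)>5\ell$, then there is a point $P$ with $F(P)\le5\ell$ and
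\begin{equation}\label{angle}
\langle P-X_1,z-X_1\rangle\le\frac{|P-X_1|\,|z-X_1|}{2m}\qquad\text{whenever }F(z)\le\ell/2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}Given in Appendix F.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T}]
\emph{Step 1: normalized processes.} We claim that, for every integer $N\ge2$,
\begin{equation}\label{tail}
\PP\big(\Omega_0,\ F(X_1)>10^{4m}C_2mN^{m+2}\big)\le20m^3N^m2^{-N}.
\end{equation}
Apply Lemma \ref{Langle} at the levels $\ell_k=10^{k-1}C_2mN^{m+2}$, $1\le k\le4m$. Suppose that the event in (\ref{tail}) occurs and none of the $4m$ exceptional events does. We obtain points $P^{(k)}\ne X_1$ with $F(P^{(k)})\le5\ell_k\le\ell_l/2$ for $k<l$. Let $G$ be the Gram matrix of the unit vectors in the directions $P^{(k)}-X_1$. By (\ref{angle}), $-1\le G_{kl}\le\frac1{2m}$ for $k\ne l$, so
\[
\sum_{k,l}(G_{kl}+1)\Big(G_{kl}-\frac1{2m}\Big)\le8m\Big(1-\frac1{2m}\Big)<8m .
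\]
On the other hand, $G\succeq0$ has trace $4m$ and rank at most $m$. Hence $\sum G_{kl}\ge0$ and $\sum G_{kl}^2\ge16m$, and the same sum is at least $16m-(4m)^2/(2m)=8m$. This contradiction, an instance of the polynomial bound for spherical codes \cite{DGS}, proves (\ref{tail}). Integrating the tail gives
\begin{equation}\label{mom}
\|F(X_1)1_{\Omega_0}\|_p\le C_m\,p^{m+2},\qquad p\ge1,
\end{equation}
where $C_m=(2m)^{\mathcal{O}(m)}$ depends only on $m$.

\emph{Step 2: rescaling.} Below, $C$ does not depend on $t$, $t_0$ or $p$. Fix $0\le t_0<t$ and a number $\varepsilon\ge K^2\eta_{t_0}$, and let $T=\int_{t_0}^t\eta_rdr$. For $r\in[t_0,t]$ and $s=T^{-1}\int_{t_0}^r\eta$, define
\[
X_s=\frac{\bar x(r)}{\sqrt{\varepsilon T}},\qquad F(z)=\frac{\Delta(\sqrt{\varepsilon T}z)}{\varepsilon},\qquad v_s=\sqrt{\frac T\varepsilon}\,\bar v(r),\qquad e_s=\frac{2M|y(r)|}{\varepsilon}.
\]
By (\ref{mean}) and (\ref{inexact}) this is a normalized process, because the variance of its noise grows at rate at most $K^2\eta_r/(n\varepsilon)\le1$. Put $d(t)=\dist(\bar x(t),\mathcal{X}^*)$.

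First take $\varepsilon=K^2\eta_{t_0}$, and apply Lemma \ref{Lcomp} on $[0,1]$ with $b=\varepsilon/T\ge K^2/t$. Here $F\le F_b+M^2/2$ and $F_{b+1}(X_0)\le d(t_0)^2/(2\varepsilon T)$. Lemma \ref{Lexp}, (\ref{n1}) and Minkowski's inequality give
\begin{equation}\label{withlog}
\|\Delta(\bar x(t))\|_p\le\frac{\|d(t_0)^2\|_p}{2T}+Cp\,\eta_{t_0}\ln(2+t).
\end{equation}

Next take $t\ge2$ and $t_0=t/2$, so that $\eta$ varies by a factor of at most $2$ on $[t_0,t]$. Let
\[
Y=\max\Big\{K^2\eta_{t_0},\ \frac{d(t_0)^2}{T},\ 4M\sup_{0<h\le t/2}\frac1h\int_{t-h}^t|y|\Big\}.
\]
The event $\{Y\le\varepsilon\}$ implies $\Omega_0$, so (\ref{mom}) yields $\|\Delta(\bar x(t))1_{\{Y\le\varepsilon\}}\|_{2p}\le Cp^{m+2}\varepsilon$. Use this with $\varepsilon_k=2^k\|Y\|_{4p}$, $k\ge0$. Markov's inequality gives $\PP(Y>\varepsilon_{k-1})^{1/(2p)}\le4^{1-k}$. By H\"older's inequality on the events $\{\varepsilon_{k-1}<Y\le\varepsilon_k\}$, and then by (\ref{n2}),
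\begin{equation}\label{nolog}
\|\Delta(\bar x(t))\|_p\le Cp^{m+2}\Big(\varepsilon_0+\sum_{k\ge1}4^{1-k}\varepsilon_k\Big)
\le Cp^{m+2}\Big(\sqrt p\,\eta_t+\frac{\|d(t/2)^2\|_{4p}}{t\eta_t}\Big).
\end{equation}

\emph{Step 3: distance to the solution set.} In (\ref{withlog}) choose $t_0=t/2$ if $a<1$, and $t_0=\sqrt t$ if $a=1$. Then $T$ has order $t^{1-a}$ and $\ln t$, respectively. By (\ref{n3}), $\|\Delta(\bar x(t))\|_p$ tends to $0$ and is at most $Cp$ for $t\ge2$.

If $\mathcal{X}^*$ is bounded, then $\Delta$ has a positive minimum on a large sphere around $x^*$. Convexity gives $\dist(x,\mathcal{X}^*)\le C(1+\Delta(x))$, and therefore
\begin{equation}\label{dbdd}
\|d(t)^2\|_p\le Cp^2,\qquad t\ge2 .
\end{equation}

In general, $\Delta(x_k)\to0$ implies $\dist(x_k,\mathcal{X}^*)/(1+|x_k-x^*|)\to0$. This is clear along bounded subsequences. Along a subsequence with $|x_k|\to\infty$ and $(x_k-x^*)/|x_k-x^*|\to w$, convexity shows that the ray $x^*+[0,\infty)w$ lies in $\mathcal{X}^*$, which again gives the claim. Together with (\ref{n3}), it follows that $d(t)^2/\Theta_t\to0$ in probability. This ratio is bounded in every $L^p$, so
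\begin{equation}\label{dsmall}
\|d(t)^2\|_p=o(\Theta_t)\qquad\text{for every }p .
\end{equation}

\emph{Step 4: the rates.} We have $f(x_i)-f^*\le n\Delta(\bar x)+nM|y|$. By (\ref{n1}), the last term satisfies all the claimed bounds.

For $a<1/2$ we have $\Theta_t\le Ct\eta_t^2$ when $t\ge2$, so (\ref{nolog}) and (\ref{n3}) give $\|\Delta(\bar x(t))\|_p\le Cp^{m+3}t^{-a}$. For $a=1/2$ and bounded $\mathcal{X}^*$, (\ref{nolog}) and (\ref{dbdd}) give $Cp^{m+4}t^{-1/2}$ when $t\ge4$. In both cases, Markov's inequality with $p=1+\ln(1/\alpha)$ proves (\ref{hp}).

For $a=1/2$ in general, $\Theta_t=\mathcal{O}(\ln t)$, and we combine (\ref{nolog}) with (\ref{dsmall}). For $a>1/2$, $\Theta_t$ is bounded, and $\eta_{t_0}\ln(2+t)=o(1/T)$ with $t_0$ as in Step 3. Thus (\ref{withlog}) and (\ref{dsmall}) give $o(1/T)$, which is the content of the last two lines of (\ref{new}).
\end{IEEEproof}

\section{Examples}

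The examples below are analytic rather than numerical. They have $n=1$, and their objectives have bounded continuous derivatives of first and second order, so the smoothness assumed in \cite{SLY} does not lead to better rates. Put $\varphi(t)=\int_0^t\eta_rdr$. Let $\omega(t)>0$ be any function tending to $0$. Fix a convex $C^2$ function $\phi$ that vanishes exactly on $(-\infty,0]$ and has $\phi'=1$ on $[1,\infty)$. Then $0\le\phi'\le1$ and $\phi(r)\ge r-1$.

\begin{example}[The first two lines of (\ref{new})]
Let $a\le1/2$, $m=1$, $f(x)=\sqrt{1+x^2}-1$, $g=1$ and $x(0)=0$. Since $xf'(x)\le x^2$, the function $V=\E x^2$ satisfies $\dot V\ge-2\eta_tV+\eta_t^2$. Hence $V(t)\ge\frac12\eta_t(1-\exp(-2\varphi(t)))$. Now $x^2=2f+f^2$, and $\E f(x(t))^2=\mathcal{O}(\eta_t^2)$ by Theorem \ref{T}. Therefore $\E f(x(t))\ge(\frac14-o(1))\eta_t$.
\end{example}

\begin{example}[The third line]
Let $a=1/2$, $m=2$ and $x(0)=0$. Put $d_k=(\cos2^{-k},\sin2^{-k})$, $\nu_k=(-\sin2^{-k},\cos2^{-k})$ and
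\[
f(x)=\sum_{k\ge1}c_k\,\phi(\langle\nu_k,x\rangle),\qquad g=-d_{k-1}\ \text{ on }(t_{k-1},t_k],
\]
where $0=t_0<t_1<\cdots$ and
\[
\sigma_k^2=\int_{t_{k-1}}^{t_k}\eta_r^2dr,\qquad b_k=\frac{\sigma_k\sin2^{-k}}{8},\qquad c_k=\frac{b_k}{2\varphi(t_k)} .
\]
Then $f^*=0$, and $\mathcal{X}^*$ contains a ray. Choose the $t_k$ successively, so large that $b_k\ge1$, that $c_1\le1/2$ and $c_k\le c_{k-1}/2$ for $k\ge2$, and that the event
\[
\varphi(t_{k-1})+\Big|\int_0^{t_{k-1}}\eta g\,dB\Big|\le b_k
\]
has probability at least $1/2$. As $|\nabla f|\le1$, this event implies $|x(t_{k-1})|\le b_k$.

Let $w(t)=\int_{t_{k-1}}^t\eta\,dB$. The independent event that $w\ge-b_k$ on $[t_{k-1},t_k]$ and $w(t_k)\ge\sigma_k$ has a probability $\pi_k>0$ that depends only on $k$, by Brownian scaling. Suppose both events occur, and put $x'=(b_k+w)d_{k-1}$. The first $k-1$ terms of $f$ have zero gradient at $x'$, and the sum of the other terms has gradient of norm at most $2c_k$. Monotonicity of gradients gives $\frac{d}{dt}|x-x'|\le2c_k\eta_t$, so $|x(t_k)-x'(t_k)|\le3b_k$. Since $\langle\nu_k,x'(t_k)\rangle\ge8b_k$, we obtain $f(x(t_k))\ge4b_kc_k$. Thus
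\[
\E f(x(t_k))\ge\frac{\pi_kb_k^2}{\varphi(t_k)}\ge\omega(t_k)\frac{\ln t_k}{\sqrt{t_k}},
\]
where the last inequality holds if $t_k$ is chosen large enough. In particular, boundedness of $\mathcal{X}^*$ cannot be dropped from the second line of (\ref{new}).
\end{example}

\begin{example}[The last two lines]
Let $m=1$, $g=0$, $x(0)=1$ and
\[
f(x)=\phi(-x)+\sum_{k\ge1}c_k\,\phi(x-2^{-k}),\qquad c_k=\frac{2^{-k-2}}{\varphi(t_k)},
\]
with $t_k$ increasing. Below $2^{1-k}$ the slope of $f$ is at most $2c_k$, so $x(t_k)\ge2^{1-k}-2^{-k-1}$. Hence $\varphi(t_k)f(x(t_k))\ge2^{-k-2}\phi(2^{-k-1})$, and this exceeds $\omega(t_k)$ if $t_k$ is large enough. Here $f^*=0$, and $\varphi(t)$ has order $t^{1-a}$ for $a<1$ and $\ln t$ for $a=1$.
\end{example}

\begin{example}[Dependence on the dimension]
Fix $t\ge2^{m+1}$. Let $x(0)=0$, $\epsilon=\eta_t/10$ and
\[
f(x)=\frac18\sum_{k=1}^m2^{-k/2}\Big(\sqrt{x_k^2+\epsilon^2}-\epsilon\Big),
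\]
where $x_k$ is the $k$th coordinate. Let $g$ be the $k$th unit vector on $(t-2^k,t-2^{k-1}]$, and zero outside these intervals. The $k$th coordinate stays at $0$ until time $t-2^k$. It then receives noise of mean absolute value at least $2^{k/2}\eta_t/\sqrt\pi$ and a total drift of at most $2^{k/2}\eta_t/4$. Therefore $\E f(x(t))\ge m\eta_t/40$. So the constant in (\ref{nolog}) must grow at least linearly in $m$, and a bound uniform in $m$ must contain a factor $\ln t$.
\end{example}

\begin{example}[Other algorithms]
The classical two-point argument (cf.\ \cite{NY}) applies to this noise model. Fix $t\ge1$, and let $g=1$, $\epsilon=1/(2\sqrt t)$ and $f^\pm(x)=\phi(x-1)+\phi(-x-1)\pm\epsilon x$. For any causal algorithm, Girsanov's theorem shows that the two laws of the observations up to time $t$ have relative entropy $2\epsilon^2t=1/2$. Their total variation distance is thus at most $1/2$. At every point the two errors sum to at least $2\epsilon$, so one of the expected errors is at least $1/(4\sqrt t)$. The constants in our proof are uniform over these instances. The order $t^{-1/2}$ is therefore minimax optimal.
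\end{example}

\section{Conclusions}

We have found the sharp convergence rate of algorithm (\ref{alg}) for every exponent $a\in(0,1]$. With $a=1/2$ and a bounded solution set, the current state of each agent attains the optimal order $t^{-1/2}$, in all moments and with high probability. The dependence on the dimension is not settled: our constant is $m^{\mathcal{O}(m)}$, while the lower bound is linear in $m$. For large $m$ and moderate $t$, (\ref{withlog}) is the more useful estimate. State-dependent noise intensities and unbalanced graphs also remain to be studied.

\section{Appendix}

\subsection{Proof of Lemma \ref{Lnet}}

Let $\tilde\Phi=(\Phi-\frac1n\mathbf{1}\mathbf{1}^T)\otimes\mathrm{Id}_m$, let $g$ be the block-diagonal matrix with blocks $g_i$, and put
\[
\Psi(t)=\int_0^t\tilde\Phi(t,r)\eta_rg(r)\,dB(r).
\]
Variation of constants, Lemma \ref{Lmix} and the inequality $\eta_r\le(1+t-r)\eta_t$ give
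\[
|y(t)|\le C\lambda^t+C\int_0^t\lambda^{t-r}\eta_rdr+|\Psi(t)|\le C\eta_t+|\Psi(t)|,\qquad \E|\Psi(t)|^2\le C\eta_t^2 .
\]
As $\Psi$ is centered Gaussian, (\ref{n1}) follows.

For (\ref{n2}), put $A_h=h^{-1}\int_{t-h}^t|\Psi|^2$. If $t/2\le r\le r'\le t$, then $\E[\Psi(r')\Psi(r)^T]=\tilde\Phi(r',r)\E[\Psi(r)\Psi(r)^T]$. By Gaussianity,
\[
\Cov\big(|\Psi(r)|^2,|\Psi(r')|^2\big)=2\big|\E[\Psi(r')\Psi(r)^T]\big|^2\le C\eta_t^4\lambda^{2(r'-r)} .
\]
So $A_h$ has mean at most $C\eta_t^2$ and standard deviation at most $C\eta_t^2h^{-1/2}$. Sum the standard deviations over $h=2^{-k}t\in[1,t/2]$, and use $A_{h'}\le2A_h$ for $h/2\le h'\le h$. This gives $\E\sup_{1\le h\le t/2}A_h\le C\eta_t^2$.

For $h\le1$, note that $d\Psi=-(L\otimes\mathrm{Id}_m)\Psi\,dr+\tilde\Phi(r,r)\eta_rg\,dB$ and $L+L^T\succeq0$. It\^o's formula and Doob's inequality yield
\[
\E\sup_{[t-1,t]}|\Psi|^2\le\E|\Psi(t-1)|^2+C\eta_t^2+C\eta_t\Big(\int_{t-1}^t\E|\Psi|^2\Big)^{1/2}\le C\eta_t^2 .
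\]
Hence $\sup_{0<h\le t/2}h^{-1}\int_{t-h}^t|\Psi|$ has $L^2$ norm at most $C\eta_t$. It is a continuous seminorm of the Gaussian path $\Psi$ on $[t/2,t]$, and (\ref{n2}) follows.

For (\ref{n3}), fix $t$ and let $D=\bar x-x^*$. By (\ref{mean}), and (\ref{inexact}) with $z=x^*$,
\[
d|D|^2\le(4M\eta_r|y|+K^2\eta_r^2)dr+\Theta_t\,dQ,\qquad d[Q]\le4K^2\Theta_t^{-2}\eta_r^2|D|^2dr,
\]
for a continuous local martingale $Q$ started from $0$. With $S=\sup(Q-\frac12[Q])$ we have $\Theta_tQ_r\le\Theta_tS+2K^2\Theta_t^{-1}\int_0^r\eta^2|D|^2$. Gronwall's inequality gives
\[
|D(t)|^2\le\exp(2K^2)\Big(|D(0)|^2+4M\int_0^t\eta_r|y|\,dr+(K^2+S)\Theta_t\Big).
\]
Now take $L^p$ norms, using (\ref{n1}) and Lemma \ref{Lexp}.

\subsection{Proof of Lemma \ref{Lcomp}}

Let $H_r=b+s'-r$. Define an adapted $C^1$ process $Z$ by $Z_s=\prox_{H_s}(X_s)$ and $\dot Z=(X-Z)/H$, and put $D=X-Z$. The function $F(Z_r)$ is absolutely continuous, and by convexity its derivative is at most $(F(X)-F(Z))/H$ almost everywhere. Let $U=F(Z)+|D|^2/(2H)$ and $dQ=\langle D,dW\rangle/H$. It\^o's formula for $|D|^2/(2H)$ gives
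\[
dU\le\frac{F(X)-F(Z)-\langle v,D\rangle+1/2}{H}\,dr-\frac{|D|^2}{2H^2}\,dr+dQ .
\]
The first numerator is at most $e+1/2$ by (\ref{sub}), and $d[Q]\le|D|^2H^{-2}dr$. Integrate, and use $U_s=F_{H_s}(X_s)$ and $U_{s'}\ge F_b(X_{s'})$.

\subsection{Proof of Lemma \ref{Lscale}}

In this proof $C$ denotes absolute constants. Apply Lemma \ref{Lcomp} on $I_j$ with $b=h_j/6$, and let $\nu_j$ be the resulting term $Q-\frac12[Q]$. We have $F_{2h_j/3}(X_{s_j})\le F(z_j)+\frac34q_j=u_j-\frac34q_j$. On $\Omega_0$ the integral is at most $(6/h_j)(h_j+h_j/4)\le8$. Thus
\begin{equation}\label{onestep}
u_{j+1}\le u_j-\tfrac34q_j+8+\nu_j .
\end{equation}
For $s\ge s_j$ put $D_s=X_s-z_j$ and
\[
Q'_s=\frac1{h_j}\int_{s_j}^s\langle D,dW\rangle,\qquad Q''_s=\frac1{h_j}\int_{s_j}^s\langle W-W_{s_j},dW\rangle .
\]
Define $R_j=8+S+S'+S''$, where
\[
S=\sup_{k\ge j}\sum_{l=j}^{k-1}\nu_l,\qquad S'=\sup_s\big(|Q'_s|-\tfrac12[Q']_s\big),\qquad S''=\sup_s\big(Q''_s-\tfrac12[Q'']_s\big).
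\]
These three variables are nonnegative. By Lemma \ref{Lexp}, given $\FF_{s_j}$, each exceeds $x$ with probability at most $2\exp(-x)$; for $S$, concatenate the martingales of the successive intervals. This gives the exponential moment bound for a small absolute $c_0$. Summing (\ref{onestep}) gives (\ref{sA}).

From now on we work on $\Omega_0$. By (\ref{sub}) and the subgradient at $z_j$,
\[
-\langle v,D\rangle\le F(z_j)-F(X)+e\le3\sqrt{q_j/h_j}\,|D|+e\le\tfrac92q_j+\frac{|D|^2}{2h_j}+e .
\]
Also $h_j|Q'_s|\le h_jS'+(2h_j)^{-1}\int_{s_j}^s|D|^2$. It\^o's formula therefore yields
\[
|D_s|^2\le h_j(10q_j+3+2S')+\frac2{h_j}\int_{s_j}^s|D_r|^2dr .
\]
By Gronwall's inequality, $|D_s|^2\le Ch_j\rho_j$. This proves (\ref{sB}) and shows that $|Q'_s|\le C\rho_j$. The same argument with $Q''$ gives $|W_s-W_{s_j}|^2\le Ch_j\rho_j$. From the equation for $X$ and It\^o's formula for $|D|^2$, we now get, for $s_j\le s\le s'\le1$,
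\begin{equation}\label{work}
\Big|\int_s^{s'}v_r\,dr\Big|\le C\sqrt{h_j\rho_j},\qquad\Big|\int_s^{s'}\langle v_r,D_r\rangle dr\Big|\le Ch_j\rho_j .
\end{equation}
Since $X_r-X_1=D_r-D_1$, this proves (\ref{sD}). The first part of (\ref{sC}) follows from (\ref{env}) and (\ref{sB}). For the second, average $F(X_r)\le F(z_j)+\langle v_r,D_r\rangle+e_r$ over $I_j$, and use Jensen's inequality and (\ref{work}).

For (\ref{sE}), fix $k$ and put $U_l=q_l+\dots+q_k$ and $V_l=R_l+\dots+R_k$ for $j\le l\le k$. Adding (\ref{sA}) over consecutive indices gives $u_{k+1}\le u_l-\frac34U_l+V_l$. By (\ref{env}) and (\ref{sB}), $u_{k+1}\ge u_l-C\rho_l$. Hence $U_l\le C'(q_l+V_l)$ for an absolute $C'\ge2$. With $\theta=1-1/C'$, it follows that $U_{l+1}=U_l-q_l\le\theta U_l+V_l$ for $l<k$. Iterating,
\[
q_k=U_k\le C'\theta^{k-j}(q_j+V_j)+\sum_{l=j}^{k-1}\theta^{k-1-l}V_l .
\]
The coefficient of $R_l$ on the right is at most $C\theta^{k-l}$, which proves (\ref{sE}).

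\subsection{Proof of Lemma \ref{Lstop}}

We may assume $\kappa\ell\ge32$. For an integer $k\ge3$ put $A=A_k=4C_12^{k/\kappa}\ge32$. Call an index $j$ \emph{$k$-exposed} if $u_j<\ell$ and there are a point $w_j$ and a subgradient $\gamma_j\in\partial F(w_j)$ with
\[
2\ell\le F(w_j)\le A\ell,\qquad|w_j-X_{s_j}|\le A\sqrt{\ell h_j},\qquad|\gamma_j|\le A\sqrt{\ell/h_j}.
\]
This is a Borel condition on $X_{s_j}$, because $\partial F$ has a closed graph. So the successive $k$-exposed indices are stopping times for $(\FF_{s_j})$. Note that $u_j<\ell$ implies $F(z_j)<\ell$ and $q_j<\ell$, since $F\ge0$.

\emph{An overshoot needs a large $R_j$ at an exposed index.} Suppose that $\Omega_0$ occurs, $\tau<\infty$ and $u_\tau>4\ell$. Since $u_0\le3/2$, there is a last index $i<\tau$ with $u_i<\ell$. For $i<j<\tau$ we have $q_j>\kappa\ell$, so (\ref{sA}) gives
\[
4\ell<u_\tau\le\ell+R_i-\tfrac12\kappa\ell(\tau-i-1).
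\]
Thus $k\ell<R_i\le(k+1)\ell$ for some integer $k\ge3$, and $\tau-i\le2k/\kappa$. The point $z_\tau$ satisfies $2\ell\le F(z_\tau)\le(k+2)\ell$. By (\ref{sB}), it lies within $(1+\sqrt{C_1(k+2)})\sqrt{\ell h_i}$ of $X_{s_i}$. It has a subgradient of norm $3\sqrt{q_\tau/h_\tau}\le3\cdot2^{k/\kappa}\sqrt{\ell/h_i}$. So $i$ is $k$-exposed and $R_i>k\ell$.

\emph{On $\Omega_0$, fewer than $A^{4m}$ $k$-exposed indices have $R_j\le k\ell$.} Take any finite set of such indices, and let $x$ be the point $z_j$ of the largest one. Then $F(x)<\ell$, and (\ref{sB}) gives $|x-X_{s_j}|\le A\sqrt{\ell h_j}$ for every $j$ in the set. The vectors $\hat w_j=(w_j-x)/\sqrt{\ell h_j}$ therefore have norm at most $2A$.

Let $j<j'$ be in the set, with $\vartheta=\sqrt{h_{j'}/h_j}\le1/(2A)$. By convexity, $w'=x+\vartheta(w_j-x)$ has $F(w')\le3\ell/2$. Hence
\[
\frac\ell2\le F(w_{j'})-F(w')\le|\gamma_{j'}|\,|w_{j'}-w'|\le A\ell\,|\hat w_{j'}-\hat w_j| .
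\]
So within each residue class of indices modulo $\lceil2\log_2(2A)\rceil$, the $\hat w_j$ are $1/(2A)$-separated. Comparing volumes, the set has at most $\lceil2\log_2(2A)\rceil(1+8A^2)^m<A^{4m}$ elements.

It follows that, on the event in the lemma, there is $k\ge3$ such that one of the first $\lceil A_k^{4m}\rceil$ $k$-exposed indices has $R_j>k\ell$. At each of these stopping times, the probability of this is at most $2\exp(-c_0k\ell)$. The total probability is at most $\sum_{k\ge3}4A_k^{4m}\exp(-c_0k\ell)$, which is at most $\exp(-c_0\ell)$ when $\ell\ge C(\kappa)m$.

\subsection{Proof of Lemma \ref{Lhull}}

Convex hulls of standard Brownian motion at geometrically spaced times are studied in \cite{TY}. Here the covariance may shrink at different times in different directions, and we deal with this by induction on the dimension.

For a covariance matrix $\Gamma$, call the image of the unit ball under $\Gamma^{1/2}$ its ellipsoid. Inclusion of ellipsoids is the order $\preceq$ on covariances, and ellipsoids commute with linear maps of the random vector. Let $E_j$ and $\bar E_j$ be the ellipsoids of $W_1-W_{s_j}$ and $\xi_j$. Since $\xi_j=\int_{s_j}^1\min\{1,2(r-s_j)/h_j\}\,dW_r$, we have
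\[
E_{j+1}\subset\bar E_j\subset E_j .
\]
Put $\epsilon=2^{-N}$ and $\Lambda_d=\epsilon^{-1}(3/\epsilon)^d$. We prove the following for every continuous centered Gaussian process $W$ with independent increments in $\R^d$, and every $i$.

\emph{Claim.} There is a deterministic $J$ with $\min J=i$ and $|J|\le N^d$ such that, with probability at least $1-3d^2N^d\epsilon$, the set $\conv\{\xi_j:j\in J,\ j\le k\}$ meets $\Lambda_dE_k$ for all $k\ge i$.

The lemma follows, because $\Lambda_m\le2^{3mN}$ and, for a normalized process, $E_k$ lies in the ball of radius $\sqrt{h_k}$.

For $d=0$ take $J=\{i\}$. Let $d\ge1$. Put $j_1=i$, and for $1\le r\le N$ let $j_{r+1}$ be the least $j>j_r$ with $E_j\subset\epsilon\bar E_{j_r}$. It exists because $E_j$ lies in $\bar E_{j_r}$ and shrinks to $\{0\}$.

For $r<N$ define $J_r$ as follows. If $j_{r+1}=j_r+1$, let $J_r=\{j_r\}$. Otherwise choose $p_r\in E_{j_{r+1}-1}\setminus\epsilon\bar E_{j_r}$ and a linear map $\Pi_r:\R^d\to\R^{d-1}$ with kernel $\R p_r$. Let $J_r$ be the set given by the induction hypothesis for $\Pi_rW$ and the starting index $j_r$. Put $J=\{j_N\}\cup\bigcup_{r<N}J_r$, so that $|J|\le N^d$. Consider three conditions:
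\begin{itemize}
\item[(a)] the conclusion of the Claim holds for each $\Pi_rW$;
\item[(b)] $\xi_j\in\epsilon^{-1}\bar E_j$ for all $j\in J$;
\item[(c)] $0\in\conv\{\xi_{j_1},\dots,\xi_{j_N}\}$.
\end{itemize}

These imply the conclusion for $W$. For $k\ge j_N$ use (c), and for $k=j_r$ use (b). Let $j_r<k<j_{r+1}$ with $r<N$. By (a), there are $x\in\conv\{\xi_j:j\in J_r,\ j\le k\}$ and $x'\in\Lambda_{d-1}E_k$ with $x-x'=cp_r$ for some scalar $c$. By (b) and $E_k\subset\bar E_{j_r}$, we have $cp_r\in2\Lambda_{d-1}\bar E_{j_r}$. The choice of $p_r$ forces $|c|\le2\Lambda_{d-1}/\epsilon$. Since $p_r\in E_k$, we conclude that $x\in(1+2/\epsilon)\Lambda_{d-1}E_k\subset\Lambda_dE_k$.

Condition (a) fails with probability at most $3(d-1)^2N^d\epsilon$. By Chebyshev's inequality, (b) fails with probability at most $dN^d\epsilon^2$.

For (c), write $\xi_{j_r}=\zeta_r+\chi_r$ with $\chi_r=W_1-W_{s_{j_{r+1}}}$. The centered Gaussian vector $\zeta_r$ depends only on the increments in $[s_{j_r},s_{j_{r+1}}]$, so the $\zeta_r$ are independent. The definition of $j_{r+1}$ gives $\Cov\chi_r\preceq\epsilon^2(\Cov\zeta_r+\Cov\chi_r)$, hence $\Cov\chi_r\preceq2\epsilon^2\Cov\zeta_r$. Condition on the increments after $s_{j_{r+1}}$, which determine $\chi_r$ and all $\xi_{j_{r'}}$ with $r'>r$. Then $\xi_{j_r}$ has the law of $\zeta_r$ shifted by $\chi_r$. By Pinsker's inequality, the shift changes this law by at most $\frac12|(\Cov\zeta_r)^{-1/2}\chi_r|$ in total variation, where the inverse is taken on the range. The mean of this bound is at most $d\epsilon$. Removing the shifts one at a time shows that the laws of $(\xi_{j_r})_{r\le N}$ and $(\zeta_r)_{r\le N}$ are within $Nd\epsilon$ in total variation. By Lemma \ref{Lwen}, (c) fails with probability at most $Nd\epsilon+N^d\epsilon$.

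The three failure probabilities sum to at most $3((d-1)^2+d)N^d\epsilon\le3d^2N^d\epsilon$, which proves the Claim.

\subsection{Proof of Lemma \ref{Langle}}

\emph{The exceptional event.} Let $\kappa=(1-\theta)/(16C_1^2)$, and define $\tau$ by (\ref{tau}). If $F(X_1)>5\ell$, then $\tau<\infty$, because $u_j\to F(X_1)$ and $q_j\to0$. On $\{\tau=i\}$, let $J$ be the set of Lemma \ref{Lhull} for the index $i$. Put $w=8mN$ and
\[
J'=\{k\ge i:\ J\cap[k,k+w+1]\ne\emptyset\},\qquad\text{so that}\quad J\subset J',\quad|J'|\le9mN^{m+1}.
\]
By (\ref{sE}), on $\Omega_0$,
\[
\sum_{k\in J'}\rho_k\le\frac{C_1}{1-\theta}\big(q_i+|J'|\bar R\big),
\]
where $\bar R$ is a convex combination of the $R_l$, $l\ge i$, with weights that are deterministic for each $i$. Jensen's inequality gives $\PP(\bar R>2N/c_0\,|\,\FF_{s_i})\le2\exp(-2N)\le2^{-N}$. The event (\ref{hull}) is independent of $\FF_{s_i}$, and $\{\tau=i\}\in\FF_{s_i}$.

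Sum over $i$, apply Lemma \ref{Lstop}, and take $C_2$ large. Outside an event of probability at most $5m^2N^m2^{-N}$, on $\Omega_0\cap\{F(X_1)>5\ell\}$ and with $i=\tau$, we then have (\ref{hull}) and
\begin{equation}\label{good}
\ell\le u_i\le4\ell,\qquad C_1\sum_{k\in J'}\rho_k\le\frac\ell8 .
\end{equation}
The rest of the proof is pathwise.

\emph{The choice of $P$.} Call $k\ge i$ \emph{free} if $J\cap[k,k+w]=\emptyset$. All large $k$ are free, and $i$ is not. For a free $k$, (\ref{hull}) at the index $k+w$ gives convex weights $\mu^k_j$, supported on $J\cap[i,k)$, with
\begin{equation}\label{cancel}
\Big|\sum_j\mu_j^k\xi_j\Big|\le2^{-mN}\sqrt{h_k}\le\frac{\sqrt{h_k}}{2m}.
\end{equation}
Put $\bar P_k=\sum_j\mu_j^kP_j$. Let $k^*\le\infty$ be the first free $k$ with $|\bar P_k-X_1|>\sqrt{h_k}$. Set
\[
\Gamma_k=u_i+5C_1\sum_{j\in J',\,j\le k}\rho_j ,
\]
which is at most $5\ell$ by (\ref{good}). We show by induction that
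\begin{equation}\label{ind}
u_k+C_1\rho_k\le\Gamma_k\qquad\text{for }k\in J',\ k<k^*.
\end{equation}
This is clear for $k=i$. If $k>i$ is not free, then $k-1\in J'$, and (\ref{sA}) gives $u_k\le u_{k-1}+\rho_{k-1}\le\Gamma_{k-1}$. If $k$ is free, then convexity, (\ref{sC}) and the induction hypothesis give $F(\bar P_k)\le\Gamma_{k-1}$. Since $k<k^*$, (\ref{sB}) yields
\[
u_k\le F(\bar P_k)+\frac{3|\bar P_k-X_{s_k}|^2}{2h_k}\le\Gamma_{k-1}+3+3C_1\rho_k\le\Gamma_{k-1}+4C_1\rho_k .
\]
This proves (\ref{ind}).

By (\ref{ind}) and (\ref{sC}), $F(\bar P_k)\le5\ell$ for every free $k\le k^*$. If $k^*$ were infinite, then $\bar P_k\to X_1$ and $F(X_1)\le5\ell$, contrary to our assumption. So $k^*$ is finite. Put $P=\bar P_{k^*}$ and $\mu=\mu^{k^*}$. Then $F(P)\le5\ell$.

\emph{The angle.} Since $X_s-X_1=\int_s^1v_rdr-(W_1-W_s)$, we have
\[
P-X_1=V-\sum_j\mu_j\xi_j,\qquad V=\sum_j\mu_j\frac2{h_j}\int_{I_j}\int_s^1v_r\,dr\,ds .
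\]
By (\ref{cancel}) and the definition of $k^*$, $|\sum_j\mu_j\xi_j|\le|P-X_1|/(2m)$. It remains to show that $\langle V,z-X_1\rangle\le0$ when $F(z)\le\ell/2$.

Let $j\in J$ and $s\in I_j$, so that $h_j\le2(1-s)$. Using (\ref{sub}) and (\ref{sD}), then (\ref{sC}) at the index $i$, and finally (\ref{good}), we obtain
\begin{align*}
\int_s^1\langle v_r,z-X_1\rangle dr&\le\int_s^1\big(F(z)-F(X_r)+e_r\big)dr+C_1h_j\rho_j\\
&\le(1-s)\Big(-\frac\ell2+C_1\rho_i+1+2C_1\rho_j\Big)\le0 .
\end{align*}
Averaging over $s$ and $j$ gives $\langle V,z-X_1\rangle\le0$, and (\ref{angle}) follows.

\end{document}
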